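\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\St}{\mathcal{S}}

\title{A Short Solution of Two Venture Capital Problems\\
in a Jump Diffusion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bayraktar and Egami solved two problems for a company whose value
has constant drift, constant positive volatility, exponentially distributed
upward jumps and positive mean growth. In the first, an investor keeps the
value above a level $a$ and chooses the time of an initial public offering
(IPO). In the second, she collects dividends until ruin. We give a short proof
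of their results, in which one function, read off from a partial fraction
expansion, supplies both value functions. A maximum principle verifies the IPO
rule. The best level $a$ in an interval $[0,B]$ is found from a convexity
property of the payoff, without the hypothesis on the IPO threshold made in the
original paper. No fluctuation theory is used. With a series in place of the
explicit function, the same proofs cover every distribution of upward jumps
with finite mean.
\end{abstract}

\noindent{\small Key words: venture capital, IPO, optimal stopping, singular
control, optimal dividends, jump diffusions.\\
Mathematics Subject Classification: 60G40, 93E20, 49N25.}

\section{Introduction}

A start-up company gains much of its value through occasional discoveries, so
it is natural to describe that value by a process with upward jumps. Bayraktar
and Egami \cite{BE} used such a model to decide when an investor should take the
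company public, how far she should support it in the meantime, and how she
should draw dividends if she keeps it. Our purpose is to derive their answers
by a shorter argument.

Let $W$ be a Brownian motion and $N$ a Poisson random measure with mean measure
$\nu(dt,dy)=\lambda\,dt\,F(dy)$, both relative to a filtration $\mathbb F$ that
satisfies the usual conditions. In the absence of control the company is worth
\begin{equation}\label{eq:X0}
X^0_t=x+\mu t+\sigma W_t+\int_0^t\!\!\int_0^\infty y\,N(ds,dy),\qquad x\ge0,
\end{equation}
in which $\mu\in\R$ and $\sigma,\lambda>0$. Until Section~\ref{sec:concl} we
take $F(dy)=\eta e^{-\eta y}dy$, $\eta>0$. The discount rate is $\alpha>0$, and
as in \cite{BE} we assume that
\begin{equation}\label{eq:bstar}
b^*\triangleq\frac1\alpha\Big(\mu+\lambda\int_0^\infty y\,F(dy)\Big)>0.
\end{equation}
We write $\St$ for the set of $[0,\infty]$-valued stopping times, and
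\[
\A f(x)=\mu f'(x)+\tfrac12\sigma^2f''(x)
 +\lambda\int_0^\infty\big(f(x+y)-f(x)\big)F(dy)
\]
for the generator of $X^0$.

There are three optimality results in \cite{BE}. A threshold rule is optimal
in the ``IPO problem'' with a fixed infusion level $a$. The best level in
$[0,B]$ is $0$ or $B$, provided that the threshold has a unique local extremum
as a function of $a$. A barrier policy is optimal in the dividend, or
``harvesting'', problem. We prove all three, with their explicit value
functions and without the proviso, as Propositions~\ref{prop:ipo},
\ref{prop:level} and \ref{prop:harvest}. They carry the same numbers in the
arXiv version of \cite{BE}, to which our references point.

The proofs in \cite{BE} treat the two problems separately. Each has its own
verification lemma and its own system of four equations, which is solved by
elimination. The IPO problem further requires a case analysis of the convexity
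of the candidate, and three lemmas to compare the candidates for different
levels.

The harvesting problem has since been studied under the name of the dual
model. Avanzi and Gerber \cite{AG} determined the best barrier, and Avanzi, Shen
and Wong \cite{ASW} proved optimality among all policies for hyperexponential
jumps. Ekstr\"om and Lu \cite{EL} obtained the solution as a limit of diffusion
control problems. The shortest proof we know is due to Bayraktar, Kyprianou and
Yamazaki \cite{BKY}. It covers spectrally positive L\'evy processes with finite
mean, a larger class than ours. It takes from Avram, Palmowski and Pistorius
\cite{APP} the value of a general barrier policy, a martingale property of scale
functions and a verification theorem, and it uses known smoothness properties
of scale functions \cite{CKS}. We know of no later proof for the IPO problem.
The nearest work is by Hern\'andez-Hern\'andez and Yamazaki \cite{HY}, who use
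scale functions to solve a game of reflection and stopping in which the control
enters the stopper's payoff with the opposite sign.

Our proof rests on three observations.
\begin{enumerate}
\item Both value functions come from one function $H$, which is linear on
$[0,\infty)$ and solves $(\A-\alpha)H=-\alpha x^+$. On $(-\infty,0]$ its
derivative is a convex combination of three exponentials, so all the signs we
need can be read off at once.
\item The derivative of the IPO candidate solves the same equation as the
candidate itself. The maximum principle then shows that the candidate dominates
the reward, whatever its convexity.
\item From the initial value $0$, the payoff of a fixed stopping time is affine
in $a$. The value is therefore convex in $a$, and one differentiation carries
its monotonicity over to every initial value.
\end{enumerate}
The only probabilistic tools are It\^o's formula and optional stopping.

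The function $H$ is not new. In scale function notation it is
$b^*-\overline Z^{(\alpha)}(-x)$. The fact that the dividend value is a
translate of it is formula (2.15) of \cite{BKY}, and the inequalities we check
in Section~\ref{sec:harvest} are the ones checked there. That the value at the
optimal barrier equals $b^*$ appears in \cite{AGS}. Partial fractions are a
standard way to compute scale functions; see Egami and Yamazaki \cite{EY}. The
monotonicity argument in Lemma~\ref{lem:b} is that of \cite[Lemma~2.3]{BE},
expressed through $H$. What we add is the direct route from $H$ to both
problems, together with the second and third observations.

Section~\ref{sec:ipo} treats the IPO problem, first for a fixed level and then
for a variable one. Section~\ref{sec:harvest} treats the harvesting problem.
Section~\ref{sec:concl} extends the results to other jump distributions.

\section{The IPO Problem}\label{sec:ipo}

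\subsection{Optimal Stopping of a Reflected Jump Diffusion}

Fix $a\ge0$ and $r>1$. The investor injects the least amount of cash that keeps
the value of the company at or above $a$:
\begin{equation}\label{eq:reflect}
X_t=X^0_t+Z^a_t,\qquad Z^a_t\triangleq\sup_{s\le t}\,(a-X^0_s)^+,\qquad
Z^a_{0-}=0.
\end{equation}
Since $X^0$ has no negative jumps, $Z^a$ is continuous after its initial jump
$(a-x)^+$, and $dZ^a$ is carried by $\{t:X_t=a\}$. An IPO at time $\tau$ brings
in $rX_\tau$. We seek
\begin{equation}\label{eq:V}
V(x;a)\triangleq\sup_{\tau\in\St}J^{\tau,a}(x),\qquad
J^{\tau,a}(x)\triangleq
\E\Big[e^{-\alpha\tau}rX_\tau-\int_{[0,\tau]}e^{-\alpha s}dZ^a_s\Big].
\end{equation}
Terms with the factor $e^{-\alpha\tau}$ are zero on $\{\tau=\infty\}$.

\subsubsection{Verification Lemma}

The following identity will serve for both problems.

\begin{lemma}\label{lem:ito}
Let $X=X^0+K$, in which $K$ is adapted, monotone and right-continuous with
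$K_{0-}=0$. Let $\tau\in\St$ be such that $X_t\ge0$ for all finite $t\le\tau$.
Let $f\in C^1([0,\infty))$ be $C^2$ except at one point, with $f'$ and $f''$
bounded. Then, for finite $t\le\tau$,
\begin{equation}\label{eq:ito}
e^{-\alpha t}f(X_t)=f(x)+\int_0^te^{-\alpha s}(\A-\alpha)f(X_s)\,ds
+\int_{[0,t]}e^{-\alpha s}D_sf\,dK_s+M_t,
\end{equation}
in which $D_sf\triangleq\int_0^1f'(X_s-u\Delta K_s)\,du$ and $M$ is a uniformly
integrable martingale with $M_0=0$.
\end{lemma}

\begin{proof}
It\^o's formula for semimartingales holds whenever $f'$ is absolutely
continuous, with any version of $f''$ \cite[Section~IV.7]{P}. Apply it, and
split each jump of $f(X)$ as
$[f(X_{s-}+\Delta X^0_s)-f(X_{s-})]+D_sf\,\Delta K_s$. This gives
\eqref{eq:ito} with
\[
M_t=\int_0^{t\wedge\tau}\!e^{-\alpha s}\sigma f'(X_s)\,dW_s
+\int_0^{t\wedge\tau}\!\!\int_0^\infty\! e^{-\alpha s}
\big(f(X_{s-}+y)-f(X_{s-})\big)(N-\nu)(ds,dy).
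\]
Since $f'$ is bounded and $F$ has finite mean, the first term is bounded in
$L^2$ and the second has integrable total variation.
\end{proof}

\subsubsection{Construction of a Candidate Solution}

\begin{lemma}\label{lem:H}
There is a function $H\in C^2(\R)$ such that
\begin{enumerate}
\item[(i)] $H(x)=b^*+x$ for $x\ge0$;
\item[(ii)] on $(-\infty,0]$, $H$ is $C^4$ and $H'''>0$, and
$H''(x)\to-\infty$ as $x\to-\infty$;
\item[(iii)] $(\A-\alpha)H(x)=-\alpha x^+$ for all $x\in\R$.
\end{enumerate}
In particular, $H''<0$ and $H'>1$ on $(-\infty,0)$.
\end{lemma}

\begin{proof}
The function
$G(\theta)\triangleq\frac12\sigma^2\theta^2+\mu\theta+\lambda\theta/(\eta-\theta)$
vanishes at $0$. It tends to $+\infty$ at $\pm\infty$ and at $\eta-$, and to
$-\infty$ at $\eta+$. So $G=\alpha$ has roots
$\theta_3<0<\theta_1<\eta<\theta_2$. They are simple and there are no others,
because $(\eta-\theta)(G(\theta)-\alpha)$ is a cubic. Hence
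\begin{equation}\label{eq:pf}
\frac{G(\theta)}{\theta\,(G(\theta)-\alpha)}
=\sum_{i=1}^3\frac{p_i}{\theta-\theta_i},\qquad
p_i\triangleq\frac{\alpha}{\theta_iG'(\theta_i)}.
\end{equation}
Each $p_i$ is positive, since $G$ crosses $\alpha$ downward at $\theta_3$ and
upward at $\theta_1$ and $\theta_2$. The left side of \eqref{eq:pf} tends to
$-G'(0)/\alpha=-b^*$ at $0$ and is $\theta^{-1}+O(\theta^{-3})$ at infinity.
Therefore
\begin{equation}\label{eq:moments}
\sum_i\frac{p_i}{\theta_i}=b^*,\qquad \sum_ip_i=1,\qquad\sum_ip_i\theta_i=0.
\end{equation}
These equations say that
\begin{equation}\label{eq:H}
H(x)\triangleq\sum_{i=1}^3\frac{p_i}{\theta_i}e^{\theta_ix}\quad(x\le0),
\qquad H(x)\triangleq b^*+x\quad(x\ge0)
\end{equation}
defines a $C^2$ function. Property (ii) holds because $p_i>0$ and $\theta_3<0$.
For $x\ge0$, (iii) is the definition of $b^*$. For $x<0$,
\[
\int_0^\infty H(x+y)F(dy)=\sum_i\frac{p_i}{\theta_i}\,
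\frac{\eta}{\eta-\theta_i}\big(e^{\theta_ix}-e^{\eta x}\big)
+\Big(b^*+\frac1\eta\Big)e^{\eta x}.
\]
As $G(\theta_i)=\alpha$, the terms in $e^{\theta_ix}$ cancel in
$(\A-\alpha)H(x)$, leaving a constant multiple of $e^{\eta x}$. The constant is
zero, because $(\A-\alpha)H$ is continuous and vanishes at $0$. The last claim
follows from (ii), $H''(0)=0$ and $H'(0)=1$.
\end{proof}

From now on the proofs of the lemmas and propositions use only (i)--(iii) and
the finite mean of $F$. Our candidate with threshold $b$ is
\begin{equation}\label{eq:vb}
v_b(x)\triangleq r\big[H(x-b)+(b-b^*)H'(x-b)\big].
\end{equation}
It is $C^1$ on $\R$ and $C^3$ on $(-\infty,b]$, and it equals $rx$ on
$[b,\infty)$. The operator $\A$ commutes with differentiation, which may be
done under the integral because $H'$ and $H''$ are continuous and bounded on
right half-lines. So (iii) gives
\begin{equation}\label{eq:Avb}
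(\A-\alpha)v_b(x)=-\alpha r(x-b^*)1_{\{x>b\}}\quad(x\ne b),\qquad
(\A-\alpha)v_b'(x)=0\quad(x<b).
\end{equation}
Differentiating \eqref{eq:vb} with respect to the threshold, we also get
\begin{equation}\label{eq:db}
\partial_bv_b(x)=-r(b-b^*)H''(x-b).
\end{equation}

\begin{lemma}\label{lem:b}
For each $a\ge0$ there is exactly one $b=b(a)>a$ such that $v_b'(a)=1$.
Moreover, $b(a)>b^*$, and $b(\cdot)$ is continuously differentiable.
\end{lemma}

\begin{proof}
The function $b\mapsto v_b'(a)$ equals $r>1$ at $b=a$, and for $b>a$ its
derivative is $-r(b-b^*)H'''(a-b)$. By (ii), it increases up to $a\vee b^*$ and
then has a negative derivative. It tends to $-\infty$, since
$\int_{-\infty}^0H'''=\infty$. So it takes the value $1$ exactly once, beyond
$a\vee b^*$, and the implicit function theorem applies there.
\end{proof}

\subsubsection{Verification of Optimality}

\begin{proposition}\label{prop:ipo}
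For all $a\ge0$ and $x\ge0$,
\begin{equation}\label{eq:Vformula}
V(x;a)=v_{b(a)}(x\vee a)-(a-x)^+,
\end{equation}
and $\tau_{b(a)}\triangleq\inf\{t\ge0:X_t\ge b(a)\}$ is optimal.
\end{proposition}

\begin{proof}
Write $b=b(a)$ and $v=v_b$. We have $v'(a)=1<r$, and $v'=r$ on $[b,\infty)$.
Suppose that $v'\ge r$ somewhere in $(a,b)$. Then $v'$ attains its maximum over
$[a,\infty)$ at some $z\in(a,b)$. At this point $\A v'(z)\le0<\alpha v'(z)$,
which contradicts \eqref{eq:Avb}. So $v'<r$ on $[a,b)$, and since $v(b)=rb$,
\begin{equation}\label{eq:dom}
v(y)>ry,\qquad a\le y<b.
\end{equation}

Let $x\ge a$ and $\tau\in\St$. The variable
$S\triangleq\sup_te^{-\alpha t/2}|X^0_t|$ is integrable, because
$\E\sup_{t\le n}|X^0_t|=O(n)$. Both $Z^a_t$ and $X_t$ are at most
$a+2Se^{\alpha t/2}$. Hence \eqref{eq:ito}, with $f=v$ and $K=Z^a$, holds at
$t=\tau$ even where $\tau=\infty$, and all its terms are integrable. We have
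$D_sv=v'(a)=1$ for $dZ^a$-almost every $s$. Taking expectations and using
\eqref{eq:Avb},
\[
v(x)-J^{\tau,a}(x)=\E\Big[e^{-\alpha\tau}\big(v(X_\tau)-rX_\tau\big)\Big]
+\alpha r\,\E\int_0^\tau e^{-\alpha s}(X_s-b^*)1_{\{X_s>b\}}\,ds.
\]
Both terms are non-negative, by \eqref{eq:dom} and $b>b^*$. Both vanish for
$\tau=\tau_b$. This settles the case $x\ge a$. If $x<a$, then $X$ is the same
process as for the initial value $a$, and
$J^{\tau,a}(x)=J^{\tau,a}(a)-(a-x)$.
\end{proof}

\begin{remark}\label{rem:match}
Formula \eqref{eq:Vformula} is the solution in \cite{BE}, where
$(\theta_1,\theta_2,\theta_3)$ is written $(\gamma_1,\gamma_2,-\gamma_3)$. There
the value on $[a,b]$ is $\sum_iA_ie^{\theta_ix}$, and the constants are
specified by equations (2.22a)--(2.22d). In terms of $q_i=A_ie^{\theta_ib}$,
three of these read
\begin{equation}\label{eq:system}
\sum_iq_i=rb,\qquad\sum_i\theta_iq_i=r,\qquad
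\sum_i\frac{\eta\,q_i}{\eta-\theta_i}=r\Big(b+\frac1\eta\Big).
\end{equation}
This system is non-singular, since a non-trivial combination of $1$, $\theta$
and $1/(\eta-\theta)$ has at most two zeros. Letting $\theta\to\eta$ in
\eqref{eq:pf} gives $\sum_i\eta p_i/(\eta-\theta_i)=1$. Together with
\eqref{eq:moments} and
$\frac{\eta}{\theta(\eta-\theta)}=\frac1\theta+\frac1{\eta-\theta}$, this shows
that the solution is
\[
A_i=rp_i\big(\theta_i^{-1}+b-b^*\big)e^{-\theta_ib}.
\]
These are the coefficients of $v_b$, and the fourth equation is $v_b'(a)=1$. So
the four equations have exactly one solution with $b>a$. It has $b=b(a)$ and
$A_1,A_2>0$.
\end{remark}

\subsection{Choosing the Cash-Infusion Level}

Given a budget $B\ge0$, we now consider
\[
U(x)\triangleq\sup_{a\in[0,B]}V(x;a),\qquad
\tilde U(x)\triangleq\inf_{a\in[0,B]}V(x;a).
\]
Since $b(\cdot)$ is continuous and $b(a)>a$, it attains its minimum over
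$[0,\infty)$.

\begin{proposition}\label{prop:level}
Let $\tilde a$ minimize $b(\cdot)$ over $[0,\infty)$. For every $x\ge0$, the
function $V(x;\cdot)$ is non-increasing on $[0,\tilde a]$ and non-decreasing on
$[\tilde a,\infty)$. Consequently,
\[
U(x)=\max\{V(x;0),V(x;B)\},\qquad\tilde U(x)=V(x;\tilde a\wedge B).
\]
\end{proposition}

\begin{proof}
The right side of \eqref{eq:Vformula} is continuous in $a$. Differentiate it at
$a\ne x$. When $a>x$, the explicit dependence on $a$ contributes
$v_{b(a)}'(a)-1=0$, and when $a<x$ there is none. So by \eqref{eq:db},
\begin{equation}\label{eq:envelope}
\partial_aV(x;a)=c(x,a)\,b'(a),\qquad
c(x,a)\triangleq-r\big(b(a)-b^*\big)H''\big((x\vee a)-b(a)\big)\ge0,
\end{equation}
and $c(0,a)>0$. It remains to find the sign of $b'$.

Take $x=0$. Then $Z^a_t=a+Z^0_t$ for all $t\ge0$ by \eqref{eq:reflect}, so
\[
J^{\tau,a}(0)=J^{\tau,0}(0)+a\big(r\,\E[e^{-\alpha\tau}]-1\big),\qquad
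\tau\in\St.
\]
Thus $V(0;\cdot)$ is a supremum of affine functions, and is convex. By
\eqref{eq:envelope}, $b'$ has the sign of the non-decreasing function
$\partial_aV(0;\cdot)$. If $b'$ is positive at one point, it is therefore
positive at all later points, and if it is negative at one point, it is negative
at all earlier ones. As $\tilde a$ minimizes $b$, we get $b'\le0$ on
$(0,\tilde a)$ and $b'\ge0$ on $(\tilde a,\infty)$. Now \eqref{eq:envelope}
gives the claim for every $x$.
\end{proof}

\begin{remark}
In \cite{BE} it is assumed that $b(\cdot)$ has a unique local extremum, and
$\tilde a$ denotes that point. It is then a minimizer. This is clear if the
endpoint $0$ may count as an extremum, and an interior extremum is a zero of
$b'$, which is a minimizer by the sign pattern just found. The formula
$\tilde U(x)=V(x;\tilde a)$ stated there should be read with $\tilde a\le B$.
Indeed, if $b(B)=b(\tilde a)$ for some $B<\tilde a$, then $b$ is constant on
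$[B,\tilde a]$ and $v_b'=1$ on this interval, which is impossible for a
combination of the $e^{\theta_ix}$. So $V(0;B)>V(0;\tilde a)$ when
$B<\tilde a$, by \eqref{eq:envelope}.
\end{remark}

\section{The Harvesting Problem}\label{sec:harvest}

\subsection{Problem Description}

A dividend policy is an adapted, non-decreasing, right-continuous process $Z$
with $Z_{0-}=0$. Under this policy the company is worth $X=X^0-Z$, and it is
ruined at $\tau_0\triangleq\inf\{t\ge0:X_t<0\}$. We write $Z\in\mathcal V$ if no
payment exceeds the value available, that is, if $X_{\tau_0}\ge0$ on
$\{\tau_0<\infty\}$. By right-continuity, $X_{\tau_0}=0$ on this event. We seek
\[
V(x)\triangleq\sup_{Z\in\mathcal V}J^Z(x),\qquad
J^Z(x)\triangleq\E\int_{[0,\tau_0]}e^{-\alpha s}dZ_s.
\]

\subsection{The Candidate Solution and Its Optimality}

Since $H(0)=b^*>0$ and $H'\ge1$, there is exactly one $b$ with $H(-b)=0$, and it
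is positive.

\begin{proposition}\label{prop:harvest}
Let $b>0$ solve $H(-b)=0$. Then $V(x)=H(x-b)$ for all $x\ge0$, and the barrier
policy $Z^*_t\triangleq\sup_{s\le t}(X^0_s-b)^+$ is optimal.
\end{proposition}

\begin{proof}
Let $v(x)=H(x-b)$, so that $v(0)=0$ and $v'\ge1$. For $Z\in\mathcal V$ and
$T=t\wedge\tau_0$, Lemma~\ref{lem:ito} with $K=-Z$ and Lemma~\ref{lem:H}(iii)
give
\begin{equation}\label{eq:harvest}
v(x)=\E\big[e^{-\alpha T}v(X_T)\big]
+\alpha\,\E\int_0^Te^{-\alpha s}(X_s-b)^+ds
+\E\int_{[0,T]}e^{-\alpha s}D_sv\,dZ_s.
\end{equation}
The first two terms are non-negative and $D_sv\ge1$. Letting $t\to\infty$, we
obtain $v(x)\ge J^Z(x)$.

Under $Z^*$ we have $X\le b$, and $dZ^*$ is carried by $\{s:X_s=b\}$. In
particular every lump payment leaves $X$ at $b$, so $Z^*\in\mathcal V$. Since
$v'=1$ on $[b,\infty)$, we have $D_sv=1$ for $dZ^*$-almost every $s$. The second
term of \eqref{eq:harvest} is zero. The first is at most $e^{-\alpha t}v(b)$,
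because $v(X_{\tau_0})=0$. Letting $t\to\infty$ gives $v(x)=J^{Z^*}(x)$.
\end{proof}

\begin{remark}
In \cite[Section~3.2.2]{BE} the value on $[0,b]$ is $\sum_iB_ie^{\theta_ix}$. In
terms of $q_i=\theta_iB_ie^{\theta_ib}$, the first three equations imposed there
are \eqref{eq:system} with right sides $1$, $0$ and $1$ (the factor
$e^{-\gamma_2b}$ in the first of them is a misprint for $e^{\gamma_2b}$). By
Remark~\ref{rem:match} and \eqref{eq:moments}, their only solution is
$q_i=p_i$. The fourth equation, $\sum_iB_i=0$, becomes $H(-b)=0$. So the two
solutions coincide, and $B_1,B_2>0>B_3$.
\end{remark}

\begin{remark}
Policies are described in \cite{BE} as continuous after time $0$, although the
proof there allows jumps and the optimal policy has them. The supremum is the
same under either reading. Set $Z^*=0$ at negative times, and let $\tau_0$ be
the ruin time of $Z^*$. The continuous policy
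$Z^{(n)}_t=n\int_{t-1/n}^tZ^*_s\,ds\le Z^*_t$ is not ruined before $\tau_0$, so
\[
J^{Z^{(n)}}(x)\ge e^{-\alpha/n}\,\E\int_{[0,\tau_0-1/n]}e^{-\alpha s}dZ^*_s .
\]
The right side tends to $V(x)$, since $Z^*$ does not jump at $\tau_0$.
\end{remark}

\section{Concluding Remarks}\label{sec:concl}

The results of \cite{BE} are now proved. The exponential law entered the proofs
of the three propositions only through the construction of $H$. They therefore
remain true for every distribution $F$ on $(0,\infty)$ with finite mean, still
under $\sigma>0$ and \eqref{eq:bstar}, once Lemma~\ref{lem:H} is established for
such $F$. This can be done with the usual series solution of a renewal
equation, a device that is also used for scale functions in \cite{CKS}.

Let $*$ denote convolution on $[0,\infty)$, and put
\[
k(y)=\frac{2}{\sigma^2}e^{2\mu y/\sigma^2},\qquad
\kappa(y)=\alpha+\lambda F((y,\infty)),\qquad
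u=\alpha\sum_{n\ge0}k*(k*\kappa)^{*n}.
\]
On a bounded interval, $(k*\kappa)^{*n}(y)\le C^ny^{n-1}/(n-1)!$ for $n\ge1$, so
the series converges locally uniformly. Its sum is positive and satisfies
$u=\alpha k+k*\kappa*u$, which shows that it is $C^1$. The function
$g(y)=\int_0^yu$ satisfies $g=k*(\alpha+\kappa*g)$, and hence
\begin{equation}\label{eq:volterra}
\tfrac12\sigma^2g'-\mu g=\alpha+\kappa*g.
\end{equation}
Here $g$ is increasing and $\kappa*g(y)\ge\alpha\int_0^yg\to\infty$. If $g$ were
bounded, \eqref{eq:volterra} would force $g'\to\infty$, which is absurd. So
$g(y)\to\infty$.

Define $H\in C^2(\R)$ by $H(x)=b^*+x$ for $x\ge0$ and $H''(-y)=-g(y)$ for
$y\ge0$. Properties (i) and (ii) of Lemma~\ref{lem:H} hold, and so does (iii) on
$[0,\infty)$. For $y>0$, Fubini's theorem and \eqref{eq:volterra} give
\[
(\A-\alpha)H'(-y)=\tfrac12\sigma^2g'(y)-\mu g(y)-\alpha-\kappa*g(y)=0.
\]
So $(\A-\alpha)H$ is constant on $(-\infty,0]$. It vanishes at $0$, and (iii)
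follows.

\end{document}
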